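# Complementary Nudging for Heterogeneous Non-Local Traffic Flow on a Ring-Road

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a non-local ring-road model in which vehicles overtake each other and every vehicle type has its own speed function and look-ahead weight. Mixing types can make the uniform flow unstable. We introduce *complementary nudging*: each vehicle nudges the vehicles ahead with a common profile minus its own braking sensitivity. We assume uniformly $C^2$ speed functions, weights whose variations are dominated by one finite measure, a common profile with a spectral gap, and initial data of finite entropy. Then, for every distribution of types, global entropy-dissipating solutions exist. Along each of them, the number of vehicles on every road segment converges to its uniform value, and all speeds converge to their equilibrium values in time average. For finitely many types with distinct equilibrium speeds, the uniform flow is globally asymptotically stable, and the convergence is exponential under an explicit non-resonance condition. We also prove a converse for affine speed functions. Among the feedback laws that are linear in the densities and in which the nudge is determined by the look-ahead weight of the sender, only complementary ones keep all populations of at most three types free of growing modes.

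## 1. Introduction

In the Lighthill-Whitham-Richards model [20, 22], the speed of traffic depends on the density at the same point. Non-local models use instead a weighted average of the density ahead (see [2, 17]). Automated vehicles can also respond to the traffic behind them, an effect called "nudging" in [21].

Karafyllis, Theodosis and Papageorgiou [16] posed the choice of the nudging term as a feedback design problem. For identical vehicles and a nudging weight that covers the whole ring-road, they proved local exponential stability of the uniform flow, and they proposed global stabilization as a next step. Huang and Du [15] then showed that identical vehicles with an affine speed function need no nudging: a $C^1$, non-increasing, non-constant look-ahead weight already gives global exponential convergence. Stabilization by a leading vehicle was studied in [12], and the local limit of models that look both ahead and behind was studied in [18].

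The ring-road results in [15, 16] concern a single conservation law, and they rely on its maximum principle. Nudging, however, was proposed for traffic in which vehicles have different desired speeds and pass each other. Such traffic is described by systems of non-local conservation laws, for which the maximum principle fails. Their well-posedness and numerical behavior were studied in [6, 8, 9]. Stability of mixed populations has been examined for diffusive models [5] and for car-following models [14]. To our knowledge, no global convergence result is available for non-local multi-class models.

This paper treats the design problem for heterogeneous traffic. We propose a law in which the braking of a follower and the nudge that it gives to a leader add up to the same profile for every pair of vehicles. Under the assumptions of Section 2, we show the following.

(i) For every population, finite or not, and for initial data of any size, the total density becomes uniform and speed oscillations vanish in time average (Theorem 3.2).

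(ii) For finitely many types with distinct equilibrium speeds, the uniform flow is globally asymptotically stable. The convergence is exponential under a non-resonance condition (Theorem 3.3).

(iii) For affine speed functions, this is the only kind of law that works for all populations, within the class of broadcast rules defined in Section 3 (Theorem 3.1). In particular, omitting nudging fails, and so does using one nudging weight for all vehicles.

Our Lyapunov functional is the entropy used in [16], summed over the types. A similar entropy appears for a local multi-class model in [1]. The feedback makes this functional dissipate exactly, but the dissipation sees only the total density. The main difficulty is to exclude waves in the composition of traffic, which would keep the speeds oscillating at constant total density. Such waves can exist in the linearized system. We exclude them in the nonlinear system by taking a Stieltjes transform in the speed variable and showing that an associated Herglotz function is constant.

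This argument is inspired by Kotani's theory [19], by the log-Hölder estimate of Craig and Simon [10], and by Arnold's complex rotation number (see [4]), although it uses none of their results. We also use interaction functionals of the type in [3], compensating matrices as in [23], and a simple case of the same-phase property in [7].

Section 2 presents the model, the feedback law and the existence theorem. Section 3 states the control results, and Section 4 gives two examples. The proofs are in Section 5, and Section 6 lists open questions. The Appendix proves a local existence lemma.

**Notation.**

* $\mathbb R_+=[0,+\infty)$, $\mathrm i$ is the imaginary unit, and $\mathbb C_+=\{z:\operatorname{Im}z>0\}$.
* Functions of $x$ have period 1. Integrals in $x$ and the norms $\|\cdot\|_p$ are taken over one period. We write $\rho[t]=\rho(t,\cdot)$ and $\hat\rho(k)=\int\rho(x)e^{-2\pi\mathrm ikx}dx$.
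* For $r$ with zero mean, $\|r\|_*=\sup_{a,b}\big|\int_a^br(x)dx\big|$.
* Weights are functions of $s\in\mathbb R$, and integrals in $s$ are over $\mathbb R$ unless limits are shown. The distributional derivative of $\omega$ is $d\omega$.
* For a finite measure $\mu$ on $\mathbb R$, $\mu'$ is the density of its absolutely continuous part.
* $C$ denotes constants that depend on the model and on the mean density, but not on the solution.

## 2. Heterogeneous Non-Local Traffic Flow Models

Let $\Theta$ be a Borel subset of a Euclidean space, whose points are the vehicle types. A *population* is a Borel probability measure $m$ on $\Theta$. The vehicles with types in a set $B$ have density $\int_B\rho_\theta\,dm$, where $\rho_\theta(t,x)\ge0$. We fix the mean density $\rho^*>0$ and write

$$\rho(t,x)=\int_\Theta\rho_\theta(t,x)\,dm,\qquad \int\rho_\theta(t,x)\,dx=\rho^*. \tag{2.1}$$

The second equation only says that $m$ is the distribution of types on the road. The model is

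$$\partial_t\rho_\theta+\partial_x(\rho_\theta v_\theta)=0, \tag{2.2}$$

$$v_\theta(t,x)=f_\theta(w_\theta(t,x))+N(t,x),\qquad w_\theta(t,x)=\int\omega_\theta(s)\rho(t,x+s)\,ds. \tag{2.3}$$

The speed functions $f_\theta$ and the look-ahead weights $\omega_\theta$ are given, and the nudging term $N$ is to be designed. It enters additively, whereas in [16] it is a factor. For $N=0$ and finite $\Theta$, we obtain a multi-class model of the type in [6].

We choose one function $\Omega$, the *common profile*, and define *complementary nudging* by

$$N(t,x)=\int_\Theta\int\Big(\Omega(s)+f_\theta'\big(w_\theta(t,x-s)\big)\,\omega_\theta(s)\Big)\rho_\theta(t,x-s)\,ds\,dm. \tag{2.4}$$

Traffic at distance $s$ ahead slows a vehicle of type $\theta$ at the marginal rate $-f_\theta'(w_\theta)\omega_\theta(s)$. Under (2.4), the vehicle pushes that traffic forward with the complementary weight, so that the two effects add up to $\Omega(s)$. A vehicle that brakes less must nudge more. Each vehicle computes its nudge from its own law and its own measurement. It needs to know neither $m$ nor $\rho^*$.

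We make two assumptions.

**(A1)** The maps $(\theta,w)\mapsto f_\theta(w)$ and $(\theta,s)\mapsto\omega_\theta(s)$ are Borel. Each $f_\theta$ is in $C^2(\mathbb R_+)$, and $f_\theta,f_\theta',f_\theta''$ are bounded on bounded intervals, uniformly in $\theta$. Each $\omega_\theta$ is non-negative and vanishes outside $[0,1]$. There is a finite measure $\nu$ such that $|d\omega_\theta|\le\nu$ for all $\theta$.

**(A2)** $\Omega$ has bounded variation, vanishes outside $[0,1]$, and satisfies

$$\gamma:=\inf_{k\ge1}d_k>0,\qquad d_k:=2\pi k\int\Omega(s)\sin(2\pi ks)\,ds. \tag{2.5}$$

Assumption (A1) requires no monotonicity. It allows any finite family of non-negative weights of bounded variation, including the constant weights of [16]. It also allows any family of such weights that is uniformly Lipschitz on $\mathbb R_+$.

Since $d_k=-\int(1-\cos2\pi ks)\,d\Omega(s)$, the Riemann-Lebesgue lemma gives (2.5) whenever $\Omega$ is non-increasing on $\mathbb R_+$ and $d\Omega$ has a non-zero absolutely continuous part (compare [15]). The support of $\Omega$ may be arbitrarily short.

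By (2.1), the quantities $w_\theta$, $N$ and $v_\theta$ are bounded by a constant that does not depend on the state. Define

$$V(t)=\int_\Theta\int\Big(\rho_\theta\ln\frac{\rho_\theta}{\rho^*}+\rho^*-\rho_\theta\Big)dx\,dm,\qquad D(\rho)=\sum_{k\ne0}d_{|k|}|\hat\rho(k)|^2\ \ge\ \gamma\|\rho-\rho^*\|_2^2. \tag{2.6}$$

**Definition 2.1:** *A weak solution of (2.1)-(2.4) is a non-negative function $\rho_\theta(t,x)$ that is weakly continuous in $t$ with values in $L^1(dx\,dm)$ and that satisfies (2.1), and (2.2) in the sense of distributions, for $m$-almost every $\theta$. It is called dissipative if it is defined for all $t\ge0$ and*

$$V(t)+\int_0^tD(\rho[\tau])\,d\tau\le V(0)<+\infty\quad\text{for all }t\ge0. \tag{2.7}$$

**Theorem 2.2:** *Suppose that (A1) and (A2) hold. Consider a non-negative initial state that satisfies (2.1) and $V(0)<+\infty$.*

*(a) There exists a dissipative solution with this initial state.*

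*(b) Suppose in addition that the initial state is bounded, that $\Omega$ and the $\omega_\theta$ are uniformly Lipschitz on $\mathbb R_+$, and that $0\le-f_\theta'(w)\omega_\theta(0)\le\Omega(0)$ for all $\theta$ and $w\ge0$. Then there is exactly one global weak solution with this initial state that is bounded on bounded time intervals. It satisfies (2.7) with equality.*

The convergence results below apply to every dissipative solution. They do not need the additional hypotheses of (b).

## 3. Controlling Heterogeneous Non-Local Traffic Flow Models

We first show why the nudging term should have the form (2.4). Fix $\zeta\in(0,1)$. Let $\mathcal W$ be the set of non-zero weights that vanish outside $[0,\zeta]$ and are Lipschitz and non-increasing on $\mathbb R_+$.

A *broadcast rule* is any map $\Pi$ that assigns to each $\omega\in\mathcal W$ a real integrable nudging weight $\Pi\omega$ vanishing outside $[0,\zeta]$. We do not assume that $\Pi$ is linear or continuous. Consider $q$ types with shares $p_j>0$, $\sum_jp_j=1$, free speeds $a_j>0$, weights $\omega_j\in\mathcal W$, and speeds

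$$v_j(t,x)=a_j-\int\omega_j(s)\rho(t,x+s)\,ds+\sum_{l=1}^qp_l\int(\Pi\omega_l)(s)\rho_l(t,x-s)\,ds. \tag{3.1}$$

The slopes of the affine speed functions have been absorbed in the weights. We say that the population has a *growing mode* if the linearization of (2.2), (3.1) at $\rho_j\equiv\rho^*$ has a non-zero solution $r_je^{\lambda t+2\pi\mathrm ikx}$ with $k\in\mathbb Z$ and $\operatorname{Re}\lambda>0$.

**Theorem 3.1 (Necessity of Complementary Nudging):** *For a broadcast rule $\Pi$, the following statements are equivalent.*

*(a) No population (3.1) with $q\le3$ has a growing mode.*

*(b) No population (3.1), with any $q$, has a growing mode.*

*(c) There is a function $\Omega$, with $d_k\ge0$ for all $k\ge1$, such that $\Pi\omega=\Omega-\omega$ almost everywhere for every $\omega\in\mathcal W$.*

The rule in (c) is (2.4) for $f_j(w)=a_j-w$. The next theorem shows that (2.4) also works for nonlinear speed functions and far from equilibrium. The values of $w_\theta$, of the nudging weights and of the speeds at the uniform flow are

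$$w_\theta^*=\rho^*\!\int\omega_\theta\,ds,\qquad \tilde\omega_\theta=\Omega+f_\theta'(w_\theta^*)\omega_\theta,\qquad c_\theta=f_\theta(w_\theta^*)+\rho^*\!\int_\Theta\int\tilde\omega_{\theta'}\,ds\,dm(\theta'). \tag{3.2}$$

**Theorem 3.2 (Global Convergence for Every Population):** *Suppose that (A1) and (A2) hold. Then every dissipative solution of (2.1)-(2.4) satisfies*

$$\int_0^\infty\|\rho[t]-\rho^*\|_2^2\,dt\le\frac{V(0)}\gamma,\qquad\lim_{t\to\infty}\|\rho[t]-\rho^*\|_*=0, \tag{3.3}$$

$$\lim_{T\to\infty}\frac1T\int_0^T\sup_{\theta,x}|v_\theta(t,x)-c_\theta|\,dt=0, \tag{3.4}$$

*and, for every Borel set $A\subseteq\mathbb R$,*

$$\lim_{T\to\infty}\frac1T\int_0^T\Big\|\int_{\{\theta\,:\,c_\theta\in A\}}(\rho_\theta[t]-\rho^*)\,dm\Big\|_2^2\,dt=0. \tag{3.5}$$

*For each $R>0$, the limits (3.4) and (3.5) are uniform over the dissipative solutions with $V(0)\le R$.*

For finitely many types with distinct equilibrium speeds, the time averages can be removed.

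**Theorem 3.3 (Global Stabilization of Multi-Class Traffic):** *Suppose that (A1) and (A2) hold, that $\Theta=\{1,\dots,q\}$ with shares $p_j>0$, and that $c_1,\dots,c_q$ are distinct.*

*(a) Along every dissipative solution, $V$ is non-increasing and tends to zero. The convergence is uniform for $V(0)\le R$, and*

$$\max_j\big(\|\rho_j[t]-\rho^*\|_1+\|v_j[t]-c_j\|_\infty\big)\le C\sqrt{V(t)}. \tag{3.6}$$

*(b) Suppose in addition that, for every $k\ge1$ and each of the $q-1$ roots $\sigma$ of $\sum_jp_j/(c_j-\sigma)=0$,*

$$\rho^*\sum_{j=1}^q\frac{p_jf_j'(w_j^*)}{c_j-\sigma}\int\omega_j(s)e^{-2\pi\mathrm iks}ds\ne-1. \tag{3.7}$$

*Then there is $\bar c>0$, and for every $R>0$ there is $M_R>0$, such that every dissipative solution with $V(0)\le R$ satisfies*

$$V(t)\le M_R\,e^{-\bar ct}\,V(0)\quad\text{for }t\ge0. \tag{3.8}$$

**Remarks: (i)** For $q=1$, (2.6) and Lemma 5.1 below give $V(t)\le e^{-\gamma\rho^*t}V(0)$. This is a global stabilization result of the kind proposed in [16], and it does not need a nudging horizon that covers the ring-road.

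**(ii)** Suppose that $f_\theta\ge0$ and $\Omega\ge-f_\theta'(w)\omega_\theta$ for all $\theta$ and $w$. Then $N\ge0$, so all speeds are non-negative and no equilibrium speed is reduced. Nudging never changes the differences between the equilibrium speeds.

**(iii)** Condition (3.7) holds automatically for large $k$, so it consists of finitely many inequalities. If it fails, the linearized closed-loop system has an undamped wave of constant total density (see the proof). Part (a) shows that the nonlinear system damps this wave nevertheless.

**(iv)** The grouping by speed in (3.5) cannot be dropped. Two types with the same law and equal shares admit the solutions $\rho_{1,2}=\rho^*\pm h(x-c_1t)$, where $h$ has zero mean and $|h|\le\rho^*$.

**(v)** Theorem 3.1 concerns broadcast rules only. It says nothing about nudges that depend on the type of the receiver or on the free speed of the sender.

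## 4. Illustrative Examples

**Two types that are unstable together.** Take $\rho^*=1/2$, $p_1=p_2=1/2$, $f_j(w)=a_j-w$, and the constant weights

$$\omega_1=20\cdot\mathbf 1_{[0,0.05]},\qquad\omega_2=10\cdot\mathbf 1_{[0,0.1]}.$$

Let $a_2=1$ and $a_1=1+1/(2\pi)$, so that the faster type has the shorter horizon. Without nudging, neither type alone has a growing mode. For the mixture and $k=5$, write the eigenvalue as $\lambda=5\Lambda-10\pi\mathrm ic_2$. The characteristic equation (5.3) below becomes

$$1+\frac{1-\mathrm i}{\Lambda+\mathrm i}+\frac1\Lambda=0,\qquad\text{that is,}\qquad\Lambda^2+2\Lambda+\mathrm i=0.$$

Hence there is a mode with growth rate $5\big(\sqrt{(1+\sqrt2)/2}-1\big)\approx0.49$.

Now apply (2.4) with $\Omega(s)=\max(\omega_1(s),\omega_2(s))+1-10s$ on $[0,0.1]$ and $\Omega=0$ elsewhere. Then (A2) holds, both nudging weights are non-negative, and both equilibrium speeds rise by $0.275$. With $\vartheta=\pi k/10$, condition (3.7) reads

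$$\frac{2\mathrm i\,e^{-\mathrm i\vartheta}\sin^2(\vartheta/2)}{\vartheta}\ne2(a_1-a_2).$$

The positive real values of the left side are $2/(\pi(1+4l))$, $l=0,1,\dots$. None of them equals $1/\pi$, so (3.8) holds for initial data of any size.

If instead $a_1-a_2=1/\pi$, the condition fails for $k=5$. The linearized closed-loop system then has an undamped wave, but the uniform flow is still globally asymptotically stable.

**A continuum of types.** Let $\theta=(a,b,\eta)$ range over a compact subset of $(0,\infty)^2\times(0,1]$, and let $\bar\eta$ be the largest horizon $\eta$. For $s\ge0$, set

$$f_\theta(w)=ae^{-bw},\qquad\omega_\theta(s)=\frac2\eta\Big(1-\frac s\eta\Big)_+,\qquad\Omega(s)=\Big(\max_\Theta\frac{2ab}\eta\Big)\Big(1-\frac s{\bar\eta}\Big)_+.$$

All speeds are positive, and Theorem 2.2(b) applies to bounded initial states. This one feedback law gives (3.3)-(3.5) for every joint distribution of free speeds, sensitivities and horizons.

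## 5. Proofs of Main Results

We begin with two lemmas. They do not use (2.5), and they remain true when $\Omega$ and the $\omega_\theta$ are supported in any fixed bounded interval.

**Lemma 5.1:** *Consider a weak solution on $[0,T]$ with $V(0)<+\infty$. Suppose either that it is bounded, or that $\Theta$ is finite and $\rho\in L^2((0,T)\times(0,1))$. Then $V$ is absolutely continuous and $\dot V=-D(\rho)$.*

**Proof:** In both cases $\rho_\theta$ and $\partial_xv_\theta$ are square integrable in $(t,x)$. By the commutator lemma [11, Lemma II.1], the mollification of $\rho_\theta$ in $x$ therefore solves (2.2) up to an error that tends to zero in $L^1$. Hence

$$\frac d{dt}\int\beta(\rho_\theta)\,dx=-\int\big(\rho_\theta\beta'(\rho_\theta)-\beta(\rho_\theta)\big)\partial_xv_\theta\,dx$$

for every $\beta\in C^1$ with bounded derivative. Take $\beta''(r)=r^{-1}\mathbf 1_{[1/n,n]}(r)$ with $\beta(\rho^*)=\beta'(\rho^*)=0$, and let $n\to\infty$. Monotone and dominated convergence give

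$$\dot V=-\int_\Theta\int\rho_\theta\,\partial_xv_\theta\,dx\,dm. \tag{5.1}$$

For a weight $\omega$, put $(A_\omega h)(x)=\int\omega(s)h(x+s)ds$. Its adjoint is $(A_\omega^*h)(x)=\int\omega(s)h(x-s)ds$. The operator $\partial_xA_\omega$ is bounded on $L^2$, and its adjoint is $-\partial_xA_\omega^*$. With $h_\theta=f_\theta'(w_\theta)\rho_\theta$, we have

$$\int\rho_\theta\,\partial_xf_\theta(w_\theta)\,dx=\int h_\theta\,\partial_xA_{\omega_\theta}\rho\,dx=-\int\rho\,\partial_xA_{\omega_\theta}^*h_\theta\,dx.$$

On the other hand, (2.4) says that $N=A_\Omega^*\rho+\int_\Theta A_{\omega_\theta}^*h_\theta\,dm$. The terms containing $h_\theta$ therefore cancel in (5.1). What remains is $\dot V=-\int\rho\,\partial_xA_\Omega^*\rho\,dx$, which equals $-D(\rho)$ by Parseval's identity. ◁

**Lemma 5.2:** *Every bounded non-negative initial state satisfying (2.1) has a unique locally bounded weak solution on a maximal time interval. This interval is $\mathbb R_+$ if $\partial_xv_\theta$ is bounded below on it, uniformly in $t,x,\theta$.*

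The proof is in the Appendix.

**Proof of Theorem 2.2:** Under the hypotheses of (b), differentiation of (2.3) and (2.4) gives

$$\partial_xv_\theta=-f_\theta'(w_\theta)\omega_\theta(0)\rho+\int_\Theta\big(\Omega(0)+f_{\theta'}'(w_{\theta'})\omega_{\theta'}(0)\big)\rho_{\theta'}\,dm(\theta')+O(1).$$

The remainder consists of integrals of the densities against bounded functions, so it is bounded by (2.1). The other two terms are non-negative. Lemmas 5.2 and 5.1 now prove (b).

For (a), let $\chi_\varepsilon\ge0$ be a smooth, even, compactly supported mollifier with non-negative Fourier transform. Convolve $\Omega$, the $\omega_\theta$ and the initial state with $\chi_\varepsilon$. The new initial state is bounded, and its entropy is at most $V(0)$ by Jensen's inequality. The new weights are smooth, so $|\partial_xv_\theta|\le C_\varepsilon$. The lemmas give global solutions $\rho_\theta^\varepsilon$ with

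$$V^\varepsilon(t)+\int_0^t\sum_{k\ne0}d_{|k|}^\varepsilon|\hat\rho^\varepsilon(\tau,k)|^2d\tau\le V(0),\qquad0\le d_k^\varepsilon\to d_k.$$

By the Dunford-Pettis theorem, all these states lie in one weakly compact subset of $L^1(dx\,dm)$. The speeds are uniformly bounded. Hence the integrals of $\rho_\theta^\varepsilon$ against $h(\theta)\psi(x)$, with $h$ bounded and $\psi\in C^1$, are uniformly Lipschitz in $t$. A subsequence therefore converges weakly in $L^1(dx\,dm)$, for every $t$, to a weakly continuous limit $\rho_\theta$.

The product of a weakly convergent sequence in $L^1$ and a bounded, almost everywhere convergent sequence converges weakly to the product of the limits. Applying this fact three times, we obtain $w_\theta^\varepsilon\to w_\theta$ pointwise, then $N^\varepsilon\to N$ pointwise, and then $\rho_\theta^\varepsilon v_\theta^\varepsilon\rightharpoonup\rho_\theta v_\theta$. Thus the limit is a weak solution. Weak lower semicontinuity of the entropy and Fatou's lemma give (2.7). ◁

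**Proof of Theorem 3.1:** The mode $k=0$ is stationary, and negative $k$ are obtained by conjugation. Fix $k\ge1$, put $\xi=2\pi k$, and define

$$\alpha(\omega)=-\mathrm i\xi\int\omega(s)e^{\mathrm i\xi s}ds,\qquad\beta(\omega)=\mathrm i\xi\int(\Pi\omega)(s)e^{-\mathrm i\xi s}ds.$$

Write $\alpha_j=\alpha(\omega_j)$ and $\beta_j=\beta(\omega_j)$, and let $c_j$ be the equilibrium speeds in (3.1). The $k$-th Fourier coefficients of the linearized system satisfy

$$\dot r_j=-\mathrm i\xi c_jr_j-\rho^*\sum_l(\alpha_j+\beta_l)p_lr_l. \tag{5.2}$$

If $\Pi\omega=\Omega-\omega$, then $\beta_l=\overline{\alpha(\Omega)}-\bar\alpha_l$ and $\operatorname{Re}\alpha(\Omega)=d_k$. The matrix $(\alpha_j-\bar\alpha_l)$ is skew-Hermitian, so

$$\frac d{dt}\sum_jp_j|r_j|^2=-2\rho^*d_k\Big|\sum_jp_jr_j\Big|^2.$$

Thus (c) implies (b), and clearly (b) implies (a). The same identity with $q=1$ shows that $d_k\ge0$ is necessary for such a rule. It remains to deduce from (a) that $\omega+\Pi\omega$ is independent of $\omega$.

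*Step 1: A polynomial without zeros.* Let $\mathbb H$ be the open right half-plane. For $\lambda\in\mathbb H$, put $y_j=\rho^*p_j/(\lambda+\mathrm i\xi c_j)\in\mathbb H$. The matrix $(\alpha_j+\beta_l)$ has rank at most two. Expanding the determinant in principal minors, we see that $\lambda$ is an eigenvalue of (5.2) if and only if

$$P(y):=1+\sum_j(\alpha_j+\beta_j)y_j+\sum_{j<l}\Delta_{jl}y_jy_l=0,\qquad\Delta_{jl}=-(\alpha_j-\alpha_l)(\beta_j-\beta_l). \tag{5.3}$$

Every $y\in\mathbb H^q$ arises in this way. Indeed, choose $\lambda>0$ so that the numbers $p_j=\lambda/(\rho^*\operatorname{Re}(1/y_j))$ add up to one, and set $\xi c_j=\rho^*p_j\operatorname{Im}(1/y_j)$. Up to a common shift, which changes only $\operatorname{Im}\lambda$, these speeds are realized by positive $a_j$. Therefore (a) implies that $P$ has no zero in $\mathbb H^q$, for $q\le3$ and all choices of weights.

*Step 2: Three types.* Suppose that $\alpha_1,\alpha_2,\alpha_3$ are not collinear. Apply Hurwitz's theorem to $t^{-2}P(ty)$ as $t\to\infty$. It shows that the quadratic part of $P$ either vanishes identically or has no zero in $\mathbb H^3$. In the second case, dividing by $y_1y_2y_3$ and putting $x_j=1/y_j$ gives

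$$\Delta_{23}x_1+\Delta_{13}x_2+\Delta_{12}x_3\ne0\quad\text{for all }x\in\mathbb H^3.$$

The sum of two different open half-planes bounded by lines through the origin is $\mathbb C$. Hence the non-zero $\Delta_{jl}$ have a common argument $\vartheta$. In both cases we can write

$$\beta_j-\beta_l=-t_{jl}e^{\mathrm i\vartheta}(\bar\alpha_j-\bar\alpha_l),\qquad t_{jl}\ge0.$$

Summing around the triangle and using non-collinearity, we find that the three $t_{jl}$ are equal. Thus the ratio $-(\beta_j-\beta_l)/(\bar\alpha_j-\bar\alpha_l)$ is the same on the three sides of every non-degenerate triangle.

Since $\alpha(\omega)=-\int_0^\zeta(1-e^{\mathrm i\xi s})\omega'(s)ds$, the set $\alpha(\mathcal W)$ is a convex cone that is not contained in a line. It therefore has interior points. Given weights with $\alpha_1\ne\alpha_2$ and $\alpha_3\ne\alpha_4$, choose $\omega_5,\omega_6$ so that the triangles with indices $125$, $156$, $356$, $345$ are non-degenerate. The ratios of the pairs $12$ and $34$ then agree. It follows that there are constants $\kappa,\beta_0\in\mathbb C$ such that

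$$\beta(\omega)=\beta_0-\kappa\,\overline{\alpha(\omega)}\quad\text{for all }\omega\in\mathcal W. \tag{5.4}$$

*Step 3: Two types.* Choose an interior point $\alpha_0$ of $\alpha(\mathcal W)$ at which $\Sigma:=\alpha_0+\beta_0-\kappa\bar\alpha_0\ne0$. For $h\in\mathbb C$ and small $\varepsilon>0$, take two weights with $\alpha_{1,2}=\alpha_0\pm\varepsilon h$, and put $1/y_{1,2}=\varepsilon^2\Lambda\pm\mathrm i\varepsilon$. By (5.4), equation (5.3) becomes

$$\varepsilon^2\Lambda^2+2\Sigma\Lambda+(1-2\mathrm ih)(1+2\mathrm i\kappa\bar h)=0.$$

Put $u=1-2\mathrm ih$, which is an arbitrary complex number. As $\varepsilon\to0$, one root tends to

$$\Lambda_0=-\frac{(1-\kappa)u+\kappa|u|^2}{2\Sigma}.$$

If $\kappa\ne1$, we can choose a small $u$ with $\operatorname{Re}\Lambda_0>0$. For small $\varepsilon$, this gives a zero of $P$ in $\mathbb H^2$, contrary to Step 1. Hence $\kappa=1$.

Now (5.4) says that $\int(\omega+\Pi\omega)e^{2\pi\mathrm iks}ds$ is independent of $\omega$, for every $k\ge1$. Any two of the real functions $\omega+\Pi\omega$ therefore differ by a constant on $(0,1)$. The constant is zero, because both vanish on $(\zeta,1)$. ◁

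The next proof uses three classical facts about boundary values (see [13, Chapters I and II]).

**(F1)** If $\varphi:\mathbb C_+\to\mathbb C_+$ is holomorphic, then $\varphi(c+\mathrm i0):=\lim_{\varepsilon\downarrow0}\varphi(c+\mathrm i\varepsilon)$ exists and is finite and non-zero for almost every $c\in\mathbb R$.

**(F2)** If $\mu$ is a finite measure, then $\int\varepsilon((c'-c)^2+\varepsilon^2)^{-1}d\mu(c')\to\pi\mu'(c)$ as $\varepsilon\downarrow0$, for almost every $c$.

**(F3)** A bounded harmonic function on $\mathbb C_+$ whose boundary values vanish almost everywhere is zero.

**Proof of Theorem 3.2:** Put $\delta(t)=\|\rho[t]-\rho^*\|_2$. The first part of (3.3) follows from (2.6) and (2.7). For $k\ne0$, the coefficient $\hat\rho(t,k)$ is Lipschitz and square integrable in $t$, so it tends to zero. Thus the measures $\rho[t]dx$ converge weakly to $\rho^*dx$. The limit has no atoms, so the distribution functions converge uniformly. This proves (3.3).

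Now take any sequence of dissipative solutions with $V(0)\le R$, and any times $T_n\to\infty$. It suffices to prove (3.4) and (3.5) along a subsequence. Write

$$\langle F\rangle_n=\frac1{T_n}\int_0^{T_n}\!\!\int F\,dx\,dt,$$

where $F$ is evaluated on the $n$-th solution. By (3.3),

$$\langle\delta+\delta^2\rangle_n\to0. \tag{5.5}$$

*Step 1: A common Lipschitz field.* Define

$$u(t,x)=\int_\Theta\int\tilde\omega_\theta(s)\big(\rho_\theta(t,x-s)-\rho^*\big)ds\,dm.$$

Since $|w_\theta-w_\theta^*|\le C\|\rho[t]-\rho^*\|_1$, equations (2.3), (2.4) and (3.2) give

$$|v_\theta-c_\theta-u|\le C\|\rho[t]-\rho^*\|_1. \tag{5.6}$$

Define $g$ by the same formula as $u$, with $\rho_\theta$ replaced by $\rho_\theta\min(1,\rho^*/\rho)$. Then $|g-u|\le C\|\rho[t]-\rho^*\|_1$. The modified densities have total at most $\rho^*$ at every point, and $|d\tilde\omega_\theta|\le|d\Omega|+C\nu$. Hence there is a constant $L\ge1$, independent of the solution, such that

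$$|g|\le L,\qquad|\partial_xg|\le L,\qquad|v_\theta-c_\theta-g|\le C\min(1,\delta). \tag{5.7}$$

*Step 2: The Stieltjes transform.* Let $\mu$ be the image of $\rho^*m$ under $\theta\mapsto c_\theta$. It has compact support. For $z\in\mathbb C_+$, set

$$G(t,x)=\int_\Theta\frac{\rho_\theta(t,x)}{c_\theta-z}\,dm,\qquad S(z)=\int\frac{d\mu(c')}{c'-z},\qquad\ell(z)=\int\frac{d\mu(c')}{|c'-z|}.$$

Then $\operatorname{Im}G\ge0$, $|G|\le\rho/\operatorname{Im}z$, $\int G\,dx=S(z)\in\mathbb C_+$, and $\int|G|\,dx\le\ell(z)$. From (2.2) we obtain

$$\partial_tG+\partial_x\big((z+g)G+E\big)=0,\qquad E=\rho-\rho^*+\int_\Theta\frac{(v_\theta-c_\theta-g)\rho_\theta}{c_\theta-z}\,dm. \tag{5.8}$$

By (5.7), $\|E[t]\|_2\le C_z\delta(t)$ and $\|G[t]\|_2\le C_z(1+\delta(t))$. Thus, up to a negligible error, $G$ is the density of a fictitious type with the complex equilibrium speed $z$.

Let $\psi(t,x)$ be bounded and Lipschitz. It may depend on $n$, provided that its bounds do not. Testing (5.8) with $\psi$ and using (5.5) gives

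$$\big\langle\big(\partial_t\psi+(z+g)\partial_x\psi\big)G\big\rangle_n\to0. \tag{5.9}$$

By Montel's theorem, we may pass to a subsequence along which $\langle gG\rangle_n$ converges to a holomorphic function $Q(z)$ on $\mathbb C_+$. Put $\varphi=Q/S$.

Let $\Psi$ be the primitive in $x$ of $G-S$ with zero mean. Equation (5.8) gives

$$-\frac12\frac d{dt}\operatorname{Im}\int\overline{\partial_x\Psi}\,\Psi\,dx=\operatorname{Im}z\int|G-S|^2dx-\operatorname{Im}\Big(\bar S\int gG\,dx\Big)+\operatorname{Im}\int\overline{(G-S)}E\,dx.$$

This is justified by mollifying in $x$, since both first derivatives of $\Psi$ are locally square integrable. The differentiated integral is bounded by $\|G-S\|_1^2\le4\ell(z)^2$. Averaging in time, we obtain

$$\operatorname{Im}z\,\lim_{n\to\infty}\langle|G-S|^2\rangle_n=|S(z)|^2\operatorname{Im}\varphi(z). \tag{5.10}$$

In particular, $\operatorname{Im}\varphi\ge0$. We claim that $\operatorname{Im}\varphi\equiv0$. Suppose not. By the minimum principle, $\varphi$ then maps $\mathbb C_+$ into $\mathbb C_+$, and (F1) applies to both $\varphi$ and $S$.

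For almost every $c$, we have $\mu([c-r,c+r])/(2r)\to\mu'(c)<\infty$ as $r\downarrow0$. At such points, integration by parts gives

$$\ell(c+\mathrm i\varepsilon)=\int_0^\infty\frac{r\,\mu([c-r,c+r])}{(r^2+\varepsilon^2)^{3/2}}\,dr=\big(2\mu'(c)+o(1)\big)\ln\frac1\varepsilon\quad\text{as }\varepsilon\downarrow0. \tag{5.11}$$

*Step 3: The boundary values of $\varphi$ are real.* For each integer $K>e\rho^*$, define measures $\mu_{K,n}$ on $\mathbb R$ by

$$\int h\,d\mu_{K,n}=\Big\langle\int_\Theta h(c_\theta)\rho_\theta\mathbf 1_{\{\rho_\theta>K\}}\,dm\Big\rangle_n.$$

They are supported in a fixed compact set. Since $V(t)\le R$, their masses are at most $R/(\ln(K/\rho^*)-1)$. After passing to a further subsequence, they converge weakly to a measure $\mu_K$, for every $K$.

Split the integral that defines $G$ according to whether $\rho_\theta\le K$. The Cauchy-Schwarz inequality gives

$$|G|^2\le2\Big(\frac{K\ell(z)}{\rho^*}\Big)^2+2\rho\int_\Theta\frac{\rho_\theta\mathbf 1_{\{\rho_\theta>K\}}}{|c_\theta-z|^2}\,dm.$$

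Let $z=c+\mathrm i\varepsilon$. Replacing the factor $\rho$ by $\rho^*$ causes an error of at most $2\varepsilon^{-2}\rho|\rho-\rho^*|$, whose average tends to zero by (5.5). Since $\int|G-S|^2dx\le\int|G|^2dx$, equation (5.10) yields

$$|S(z)|^2\operatorname{Im}\varphi(z)\le2\varepsilon\Big(\frac{K\ell(z)}{\rho^*}\Big)^2+2\rho^*\int\frac{\varepsilon\,d\mu_K(c')}{(c'-c)^2+\varepsilon^2}.$$

Let $\varepsilon\downarrow0$. By (5.11) and (F2),

$$|S(c+\mathrm i0)|^2\operatorname{Im}\varphi(c+\mathrm i0)\le2\pi\rho^*\mu_K'(c)\quad\text{for almost every }c.$$

The integral of the right side over $\mathbb R$ tends to zero as $K\to\infty$. Since $S(c+\mathrm i0)\ne0$ almost everywhere, $\varphi(c+\mathrm i0)$ is real for almost every $c$.

*Step 4: The boundary values of $\varphi$ lie in $[-L,L]$.* First consider points with $\mu'(c)>0$. Since $\operatorname{Im}G\ge0$ and $|g|\le L$, we have $|\operatorname{Im}Q|\le L\operatorname{Im}S$. At almost every such point, $\varphi(c+\mathrm i0)$ is real and $\operatorname{Im}S(c+\mathrm i0)=\pi\mu'(c)>0$. The relation $Q=\varphi S$ then gives $|\varphi(c+\mathrm i0)|\le L$.

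Next consider points with $\mu'(c)=0$. Here we follow a test vehicle with speed $c+g$. Let $X(\cdot\,;t,x)$ solve $\dot X=c+g(\cdot,X)$ with $X(t;t,x)=x$. For $\tau>0$, put

$$Y_s(t,x)=X(t+s;t,x)-x-cs,\qquad\psi=\frac1\tau\int_0^\tau Y_s\,ds.$$

By (5.7), $\psi$ is periodic in $x$, bounded and Lipschitz, with $|\partial_x\psi|\le e^{L\tau}$. Differentiation along trajectories gives

$$\partial_t\psi+(c+g)\partial_x\psi=\tau^{-1}Y_\tau-g.$$

Hence (5.9), with $z=c+\mathrm i\varepsilon$, becomes

$$\big\langle(\tau^{-1}Y_\tau+\mathrm i\varepsilon\,\partial_x\psi)G\big\rangle_n\to Q(z).$$

The flow preserves order and commutes with the shift by 1. Therefore $|Y_\tau(t,x)-Y_\tau(t,0)|\le1$. Also $|Y_\tau(t,0)|\le L\tau$, and $\int G\,dx=S(z)$ for all $t$. It follows that

$$|S(z)|\operatorname{dist}\big(\varphi(z),[-L,L]\big)\le\big(\tau^{-1}+\varepsilon e^{L\tau}\big)\ell(z).$$

Choose $\tau=(2L)^{-1}\ln(1/\varepsilon)$. By (5.11) with $\mu'(c)=0$, the right side tends to zero with $\varepsilon$. Thus $\varphi(c+\mathrm i0)\in[-L,L]$ at almost every point of this second set as well.

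The function $\arg(\varphi+L+1)$ is harmonic on $\mathbb C_+$ and takes values in $(0,\pi)$. We have shown that its boundary values vanish almost everywhere, which contradicts (F3). The claim is proved, and (5.10) gives

$$\langle|G-S|^2\rangle_n\to0\quad\text{for every }z\in\mathbb C_+. \tag{5.12}$$

*Step 5: The speeds.* The function $u$ is bounded and has zero mean. By (2.2), it satisfies

$$\partial_tu+\partial_x\int_\Theta\int\tilde\omega_\theta(s)(\rho_\theta v_\theta)(t,x-s)\,ds\,dm=0,$$

and the flux in this equation is bounded. Thus the primitive $\psi$ of $u$ with zero mean is bounded and Lipschitz in $(t,x)$. Use this $\psi$ in (5.9). By (5.12), we may replace $G$ by $S\ne0$. Since $\partial_t\psi$ and $\partial_x\psi=u$ have zero mean, we obtain $\langle gu\rangle_n\to0$.

Because $|g-u|\le C\delta$, it follows that $\langle g^2\rangle_n\to0$. The first two bounds in (5.7) imply $\|g[t]\|_\infty^3\le C\|g[t]\|_2^2$, and the third bound now gives (3.4).

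*Step 6: The groups of types.* For $h\in L^1(\mu)$, put $F_h=\int_\Theta h(c_\theta)(\rho_\theta-\rho^*)dm$. Then $\|F_h[t]\|_1\le2\|h\|_{L^1(\mu)}$. By (5.12), $\langle|F_h|\rangle_n\to0$ when $h(c)=1/(c-z)$ with $z\in\mathbb C_+$.

These functions span a dense subspace of $L^1(\mu)$, because expansion at $z=\infty$ shows that their closed span contains all polynomials. Hence $\langle|F_h|\rangle_n\to0$ for $h=\mathbf 1_A$ as well. For this $h$, we have $|F_h|\le2\rho^*+|\rho-\rho^*|$, and so $F_h^2\le4\rho^*|F_h|+|\rho-\rho^*|^2$. This proves (3.5). ◁

**Proof of Theorem 3.3:** By (3.3) and Lemma 5.1, $\dot V=-D(\rho)\le-\gamma\|\rho-\rho^*\|_2^2$. Pinsker's inequality and the inequality $\ln r\le r-1$ give

$$\frac1{2\rho^*}\sum_jp_j\|\rho_j-\rho^*\|_1^2\le V\le\frac1{\rho^*}\sum_jp_j\|\rho_j-\rho^*\|_2^2. \tag{5.13}$$

The first inequality and (5.6) imply (3.6). Since $V$ is non-increasing, $V(T)\le T^{-1}\int_0^TV\,dt$. The right side tends to zero, uniformly for $V(0)\le R$, by (5.13) and (3.5) with $A=\{c_j\}$. This proves (a).

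For (b), put $r_j=p_j(\rho_j-\rho^*)$, $r=(r_1,\dots,r_q)^\top$ and $\mathbf 1=(1,\dots,1)^\top$, so that $\mathbf 1^\top r=\rho-\rho^*$. With $u$ as in (5.6),

$$\partial_tr_j+\partial_x(c_jr_j+\rho^*p_ju+E_j)=0,\qquad E_j=r_j(v_j-c_j)+\rho^*p_j(v_j-c_j-u).$$

By (3.6) and (5.6),

$$\|E\|_2\le C\sqrt V\,\|r\|_2+C\|\rho-\rho^*\|_2. \tag{5.14}$$

For $k\ge1$, the Fourier coefficients satisfy

$$\partial_t\hat r(k)=-2\pi\mathrm ik\big(B_k\hat r(k)+\hat E(k)\big),\qquad B_k=\operatorname{diag}(c_j)+\rho^*p\,b_k^\top,$$

where $p=(p_j)$ and $b_k$ has entries $b_{k,j}=\int\tilde\omega_j(s)e^{-2\pi\mathrm iks}ds$. Note that $b_k\to0$ as $k\to\infty$.

We construct Hermitian matrices $P_k$, equal to a fixed matrix for large $k$, such that

$$2\operatorname{Re}\big(-\mathrm i\,\bar y^\top P_kB_ky\big)\le-\tfrac12|y|^2+C|\mathbf 1^\top y|^2\quad\text{for all }y\in\mathbb C^q,\ k\ge1. \tag{5.15}$$

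Let $P_\infty$ have zero diagonal and off-diagonal entries $(P_\infty)_{jl}=\mathrm i/(c_l-c_j)$. With $P_\infty$ and $\operatorname{diag}(c_j)$ in place of $P_k$ and $B_k$, the left side of (5.15) equals $|\mathbf 1^\top y|^2-|y|^2$. Thus $P_k=P_\infty$ works for all large $k$.

For each of the remaining $k$, suppose that $B_ky=\sigma y$ and $\mathbf 1^\top y=0$ with $y\ne0$. Then $(c_j-\sigma)y_j=-\rho^*p_jb_k^\top y$. If $b_k^\top y=0$, then $y$ has only one non-zero entry, which is incompatible with $\mathbf 1^\top y=0$. Otherwise we can scale $y$ so that $y_j=p_j/(c_j-\sigma)$, and then

$$\sum_j\frac{p_j}{c_j-\sigma}=0,\qquad\rho^*\sum_j\frac{p_jb_{k,j}}{c_j-\sigma}=-1.$$

By the first equation, the contribution of $\Omega$ to the second one vanishes. The second equation therefore contradicts (3.7). (When (3.7) fails, this $y$ gives the wave $ye^{2\pi\mathrm ik(x-\sigma t)}$ of Remark (iii), since the roots $\sigma$ are real.)

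By the Hautus test, the pair $(-\mathrm iB_k,\mathbf 1^\top)$ is observable. Choose a vector $h_k$ such that $-\mathrm iB_k-h_k\mathbf 1^\top$ is Hurwitz. The solution $P_k$ of its Lyapunov equation with right side $-I$ satisfies (5.15).

Now define

$$W=\sum_{k\ge1}\frac{\overline{\hat r(k)}^{\top}P_k\,\hat r(k)}{2\pi k}.$$

If all $P_k$ were equal to $P_\infty$, then $W$ would be a linear combination of the integrals

$$\iint r_j(x)r_l(x')\sum_{k\ge1}\frac{\sin2\pi k(x-x')}k\,dx\,dx'.$$

The sine series has uniformly bounded partial sums. Only finitely many $P_k$ differ from $P_\infty$, so $|W|\le C\|r\|_1^2\le CV$.

Both $r$ and $E$ are locally square integrable in $(t,x)$, so $W$ can be differentiated term by term. Using (5.14), (5.15) and Young's inequality, we get

$$\dot W\le-\big(\tfrac18-C\sqrt V\big)\|r\|_2^2+C\|\rho-\rho^*\|_2^2.$$

Fix $\varepsilon>0$ so small that $\varepsilon|W|\le V/2$ and that $\varepsilon$ times the last term is absorbed by $\dot V$. By (5.13), there are $V_0,\bar c>0$ such that, whenever $V\le V_0$,

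$$\frac d{dt}(V+\varepsilon W)\le-\frac\varepsilon{16}\|r\|_2^2\le-\bar c\,(V+\varepsilon W).$$

By (a), there is a time $T_R$ after which $V\le V_0$ for all solutions with $V(0)\le R$. Hence (3.8) holds with $M_R=3e^{\bar cT_R}$. ◁

## 6. Concluding Remarks

For identical vehicles, suitable look-ahead can stabilize a ring-road without nudging. For heterogeneous vehicles, look-ahead laws that are harmless separately can produce growing waves together. Complementary nudging removes this instability without any knowledge of the population. For affine speed functions, no other broadcast rule does so for all populations.

Several questions remain open. We do not know whether the time average in (3.4) can be removed for general populations, or which decay rates hold for a continuum of speeds. Uniqueness is proved only for bounded solutions. The model does not impose a jam density. Finally, all vehicles are assumed to send and obey nudges, and it would be of interest to treat roads on which only a fraction of them do.

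## References

[1] S. Benzoni-Gavage and R. M. Colombo, "An n-Populations Model for Traffic Flow", *European Journal of Applied Mathematics*, 14, 2003, 587-612.

[2] S. Blandin and P. Goatin, "Well-Posedness of a Conservation Law with Non-Local Flux Arising in Traffic Flow Modeling", *Numerische Mathematik*, 132, 2016, 217-241.

[3] J.-M. Bony, "Solutions globales bornées pour les modèles discrets de l'équation de Boltzmann, en dimension 1 d'espace", *Journées Équations aux Dérivées Partielles*, 1987.

[4] X. Buff and N. Goncharuk, "Complex Rotation Numbers", *Journal of Modern Dynamics*, 9, 2015, 169-190.

[5] R. Bürger, P. Mulet and L. M. Villada, "A Diffusively Corrected Multiclass Lighthill-Whitham-Richards Traffic Model with Anticipation Lengths and Reaction Times", *Advances in Applied Mathematics and Mechanics*, 5, 2013, 728-758.

[6] F. A. Chiarello and P. Goatin, "Non-Local Multi-Class Traffic Flow Models", *Networks and Heterogeneous Media*, 14, 2019, 371-387.

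[7] Y.-B. Choe, J. G. Oxley, A. D. Sokal and D. G. Wagner, "Homogeneous Multivariate Polynomials with the Half-Plane Property", *Advances in Applied Mathematics*, 32, 2004, 88-187.

[8] I. Ciaramaglia, P. Goatin and G. Puppo, "A Multi-Class Non-Local Macroscopic Model with Time Delay for Mixed Autonomous / Human-Driven Traffic", arXiv:2501.09440.

[9] R. M. Colombo, M. Garavello and C. Nocita, "General Periodic Conservation Laws Motivated by Traffic Modeling", arXiv:2610.26574.

[10] W. Craig and B. Simon, "Subharmonicity of the Lyaponov Index", *Duke Mathematical Journal*, 50, 1983, 551-560.

[11] R. J. DiPerna and P.-L. Lions, "Ordinary Differential Equations, Transport Theory and Sobolev Spaces", *Inventiones Mathematicae*, 98, 1989, 511-547.

[12] J. Friedrich, S. Göttlich and M. Herty, "Lyapunov Stabilization for Nonlocal Traffic Flow Models", arXiv:2209.05256.

[13] J. B. Garnett, *Bounded Analytic Functions*, Springer, 2007.

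[14] A. Hayat, B. Piccoli and S. Xiang, "Stability of Multi-Population Traffic Flows", arXiv:2201.00381.

[15] K. Huang and Q. Du, "Stability of a Nonlocal Traffic Flow Model for Connected Vehicles", *SIAM Journal on Applied Mathematics*, 82, 2022, 221-243.

[16] I. Karafyllis, D. Theodosis and M. Papageorgiou, "Analysis and Control of a Non-Local PDE Traffic Flow Model", arXiv:2003.02826.

[17] A. Keimer and L. Pflug, "Existence, Uniqueness and Regularity Results on Nonlocal Balance Laws", *Journal of Differential Equations*, 263, 2017, 4023-4069.

[18] A. Keimer and L. Pflug, "Nonlocal Approximation Principle for Entropy Solutions of Scalar Conservation Laws", arXiv:2605.00635.

[19] S. Kotani, "Ljapunov Indices Determine Absolutely Continuous Spectra of Stationary Random One-Dimensional Schrödinger Operators", in *Stochastic Analysis*, North-Holland, 1984, 225-247.

[20] M. J. Lighthill and G. B. Whitham, "On Kinematic Waves II: A Theory of Traffic Flow on Long Crowded Roads", *Proceedings of the Royal Society A*, 229, 1955, 317-345.

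[21] M. Papageorgiou, K.-S. Mountakis, I. Karafyllis, I. Papamichail and Y. Wang, "Lane-Free Artificial-Fluid Concept for Vehicular Traffic", *Proceedings of the IEEE*, 109, 2021, 114-121.

[22] P. I. Richards, "Shock Waves on the Highway", *Operations Research*, 4, 1956, 42-51.

[23] Y. Shizuta and S. Kawashima, "Systems of Equations of Hyperbolic-Parabolic Type with Applications to the Discrete Boltzmann Equation", *Hokkaido Mathematical Journal*, 14, 1985, 249-275.

## Appendix

**Proof of Lemma 5.2:** We use characteristics and a fixed point, as in [17]. Suppose that the initial state is bounded by $R_0$. For densities that satisfy (2.1) and are bounded by $2R_0$, formulas (2.3) and (2.4) give speeds with $|v_\theta|\le C$ and $|\partial_xv_\theta|\le L_0$, where $L_0$ depends only on $R_0$ and the model.

Choose $\tau>0$ with $e^{L_0\tau}\le2$. Let $\mathcal X$ be the set of periodic Borel fields $v_\theta(t,x)$ on $[0,\tau]$ that obey these two bounds. It is complete in the supremum norm.

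For $v\in\mathcal X$, solve the linear equations (2.2) by characteristics. The resulting densities satisfy (2.1) and are bounded by $2R_0$. Inserting them in (2.3) and (2.4) defines a map $\mathcal T:\mathcal X\to\mathcal X$.

The backward flows of $v,\bar v\in\mathcal X$ differ by at most $2\tau\|v-\bar v\|_\infty$. Mass is conserved between characteristics, so

$$\|\rho_\theta[t]-\bar\rho_\theta[t]\|_*\le4R_0\tau\|v-\bar v\|_\infty.$$

If $b$ has compact support and bounded variation, and $r$ is periodic with zero mean, then integration by parts gives $|\int b(s)r(x\pm s)ds|\le|db|(\mathbb R)\,\|r\|_*$. Apply this first with $b=\omega_\theta$, to estimate $w_\theta-\bar w_\theta$. Then apply it with

$$b(s)=\Omega(s)+f_\theta'(w_\theta(t,x-s))\omega_\theta(s),$$

whose variation is bounded in terms of $R_0$. Together with the bounds on $f_\theta'$ and $f_\theta''$, this yields

$$\|\mathcal Tv-\mathcal T\bar v\|_\infty\le C(R_0)\,\tau\,\|v-\bar v\|_\infty.$$

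For small $\tau$, the map $\mathcal T$ is a contraction, and its fixed point gives a bounded weak solution.

Every bounded weak solution has speeds that are Lipschitz in $x$, so it is given by characteristics. If $R_0$ is a common bound for two such solutions, their speeds are fixed points of the same contraction on successive short intervals. This proves uniqueness.

The existence time depends only on $R_0$, so the solution continues as long as it stays bounded. If $\partial_xv_\theta\ge-C$, then $\rho_\theta(t,x)\le R_0e^{Ct}$, and the solution is global. ◁
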